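\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\up}{\overline{P}_{G}}
\newcommand{\upseq}{\overline{P}_{\mathrm{seq}}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\lo}{\underline{r}}
\newcommand{\hi}{\overline{r}}
\DeclareMathOperator{\posi}{posi}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\gain}{gain}

\title[Sequential betting in credal nets]{The limits of sequential betting in credal nets under epistemic irrelevance}
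\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The joint model of a credal net under epistemic irrelevance is generated by bets on single variables. We ask whether its upper probabilities can be attained by placing such bets one after another, without borrowing. For chains they can, by Ville's theorem. We show that in general they cannot, even if the order is adaptive and the capital is spread over all orders. Suppose that $n$ pairwise incomparable nodes take their local credal sets from a fixed finite list of non-vacuous sets with non-empty interior. Then for any $S=o(\sqrt n)$, there is an event of upper probability at most $e^{-S}$ on which no gain beyond a factor $1+o(1)$ can be guaranteed. With infinitely many such nodes, this happens on a closed event of upper probability zero. For layered binary nets with such local models and a layer of linear size, the threshold $\sqrt n$ is sharp, and from there up to a small multiple of $n$, the worst-case factor is $\exp(\Theta(S^2/n))$. This covers the independent natural extension of $n$ imprecise coins.
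\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A credal net is a Bayesian net whose local probabilities need not be precise. De Bock and de Cooman~\cite{debock2012} read its graph as a collection of assessments of epistemic irrelevance. They showed that the most conservative joint model consists of all sums of bets of one simple kind: a desirable gamble on a single variable, contingent on the values of its non-descendants. Each of these bets can be carried out by first observing and then betting. In a sum, however, different terms may call for different orders of observation. How much of the joint is within reach of someone who sees the variables one at a time, and who cannot borrow?

If the graph allows only one order, nothing is lost: on an event of upper probability $e^{-S}$, a bettor can multiply her capital by any factor below $e^{S}$. This form of Ville's theorem is the link between Walley's theory of coherence and game-theoretic probability~\cite{cooman2008}. We show that on every other graph it fails completely for suitable local models (Proposition~\ref{prop:chains}).

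Our main results show that it also fails for ordinary, fixed local models as soon as the graph is wide, and they measure the loss. With $n$ incomparable nodes whose local models are uniformly imprecise and non-vacuous, in the sense of Section~\ref{sec:elastic}, the factor $e^S$ can shrink to $1+o(1)$ for every $S=o(\sqrt n)$ (Theorem~\ref{theo:gap}). For layered binary nets with $n$ nodes, a factor $\exp(\Omega(S^2/n))$ always remains, provided that no local model forces an outcome to be nearly impossible (Theorem~\ref{theo:converse}). Where both apply, the two bounds match (Theorem~\ref{theo:law}). With infinitely many such incomparable nodes, some law holds almost surely under the joint although no sequential strategy can be relied on to expose its violation (Theorem~\ref{theo:infinite}). All proofs are in Appendix~\ref{sec:app}.

\section{Credal nets under epistemic irrelevance}\label{sec:nets}

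We recall only what we need. More can be found in Refs.~\cite{debock2017,debock2012,debock2015,walley1991}.

\subsection{Desirable gambles and credal sets.}
A gamble is a real-valued map on a non-empty finite set $\X$, and $\ind{A}$ is the indicator of an event $A\subseteq\X$. A set $\D$ of gambles is coherent if it is closed under sums and positive scaling, contains all non-zero gambles $f\geq0$, and contains no gamble $f\leq0$. Its \emph{credal set} $\K$ consists of the probability mass functions $p$ whose expectation satisfies $E_p(f)\geq0$ for all $f\in\D$. This set is non-empty, closed and convex, and all such sets arise in this way. It is \emph{vacuous} if it contains every mass function. The \emph{upper probability} of $A$ is
\[
\inf\{\alpha:\alpha-\ind{A}\in\D\}=\max_{p\in\K}p(A);
\]
see Ref.~\cite{walley1991}.

\subsection{Directed acyclic graphs.}
Let $G$ be the set of nodes of a directed acyclic graph, finite until Section~\ref{sec:infinite}. We write $P(s)$ for the parents of a node $s$, and $N(s)$ for the nodes other than $s$ that are neither its parents nor its descendants. Two distinct nodes are \emph{comparable} if one descends from the other. The graph is a \emph{chain} if any two of its nodes are comparable, and a set of nodes is an \emph{antichain} if no two of them are. The leaves of a tree, the observations of a hidden Markov model and the features of a naive classifier all form antichains.

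We call the graph \emph{layered} if $G$ can be partitioned into antichains $G_1,\dots,G_m$, its layers, such that each node descends from all nodes in earlier layers. Graphs without edges and naive classifiers are layered.

\subsection{The most conservative joint.}
Each node $s$ carries a variable $X_s$ with values in a non-empty finite set $\X_s$. For $V\subseteq G$, the tuple $X_V$ takes values $x_V$ in $\X_V\coloneqq\times_{s\in V}\X_s$. For each $s$ and $x_{P(s)}$, a subject specifies a coherent local model $\D_{s\rfloor x_{P(s)}}$ on $\X_s$, with credal set $\K_{s\rfloor x_{P(s)}}$. He also judges $X_{N(s)}$ to be epistemically irrelevant to $X_s$, given $X_{P(s)}$. The main theorem of Ref.~\cite{debock2012} states that the smallest coherent joint model with these local models and irrelevancies is
\[
\D_G\coloneqq\posi\bigl\{\ind{\{x_{P(s)\cup N(s)}\}}f:
s\in G,\ x_{P(s)\cup N(s)}\in\X_{P(s)\cup N(s)},\ f\in\D_{s\rfloor x_{P(s)}}\bigr\},
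\]
where $\posi$ forms all finite positive linear combinations. Its credal set $\K_G$ therefore consists of the mass functions $p$ on $\X_G$ for which
\begin{equation}\label{eq:joint}
p(X_s\vert x_{P(s)\cup N(s)})\in\K_{s\rfloor x_{P(s)}}
\quad\text{whenever $s\in G$ and $p(x_{P(s)\cup N(s)})>0$.}
\end{equation}
We denote its upper probability by $\up$. For a graph without edges, this is the independent natural extension of Ref.~\cite{cooman2011}.

\section{Betting against a credal net}\label{sec:betting}

\subsection{Strategies.}
As in Ref.~\cite{shafer2019}, we give our subject an opponent, called Sceptic. A \emph{strategy} tells her what to do next, as a function of all that she has seen so far. It must obey three rules:
\begin{enumerate}[label=\upshape S\arabic*.,ref=\upshape S\arabic*,leftmargin=*]
\item\label{S1} she selects an unobserved node $s$ whose parents have all been observed;
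\item\label{S2} she selects a \emph{multiplier} for it: a gamble $g\geq0$ on $\X_s$ such that $E_p(g)\leq1$ for all $p\in\K_{s\rfloor x_{P(s)}}$;
\item\label{S3} she observes $x_s$, and her capital, initially $1$, is multiplied by $g(x_s)$.
\end{enumerate}
Rule~\ref{S2} says that she cannot borrow, and that the subject accepts the other side of the bet for any positive fee. Rule~\ref{S1} reflects that no assessment about $X_s$ is conditional on one of its descendants. For a graph without edges it is no restriction at all. The capital after all nodes have been observed is a gamble $Z$ on $\X_G$.

Sceptic may also divide her money among agents who each follow their own strategy, and so see the same outcome in different orders. The resulting gamble is a convex combination of final capitals, which we call a \emph{portfolio}. Vovk and Wang~\cite{vovk} use the same construction to merge e-values.

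\subsection{Sequential upper probability.}
The capital that Sceptic needs in order to own one unit whenever $A$ occurs is
\[
\upseq(A)\coloneqq\inf\{\alpha>0:\alpha Z\geq\ind{A}\text{ for some portfolio }Z\}.
\]
Its reciprocal is the factor that she can guarantee on $A$. Our first proposition says that her bets determine the joint credal set.

\begin{proposition}\label{prop:generate}
A mass function $p$ belongs to $\K_G$ if and only if $E_p(Z)\leq1$ for every strategy. In particular, $\up\leq\upseq$.
\end{proposition}

It is then natural to expect that $\up=\upseq$. The first half of the next result confirms this for chains. It is known~\cite{cooman2008}, and goes back to Ville~\cite{ville1939} in the precise case.

\begin{proposition}\label{prop:chains}
If the graph is a chain, then $\up=\upseq$. If it is not, then for every $\epsilon>0$ there are state spaces, local models and an event $A$ such that $\up(A)\leq\epsilon$ and $\upseq(A)\geq1-\epsilon$.
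\end{proposition}

Some limitations of betting were known before. Ramdas et al.~\cite{ramdas2022} show that test supermartingales in the natural order are powerless against the hypothesis of exchangeability. That hypothesis, unlike $\K_G$, is not determined by the bets in question. Closest to us is an example by Z.~Zhang, reported in Ref.~\cite{vovk}, of a merging function for two independent e-values that no portfolio dominates.

\section{Measuring what sequential betting loses}\label{sec:main}

The local models in Proposition~\ref{prop:chains} are tailored to $\epsilon$, and their state spaces grow as $\epsilon$ shrinks. From now on we consider local models that are given beforehand.

\subsection{Elastic local models.}\label{sec:elastic}
Let $0<\kappa<1$. We call a credal set $\K$ on $\X$ \emph{$\kappa$-elastic} if there are an event $U\subseteq\X$ and mass functions $\sigma_1$ and $\sigma_0$, concentrated on $U$ and on its complement respectively, such that
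\begin{enumerate}[label=\upshape E\arabic*.,ref=\upshape E\arabic*,leftmargin=*]
\item\label{E1} $r\sigma_1+(1-r)\sigma_0\in\K$ for all $r$ in some closed interval of length $\kappa$;\hfill[imprecision]
\item\label{E2} $p(U)\leq1-\kappa$ for all $p\in\K$.\hfill[non-vacuity]
\end{enumerate}
A node is $\kappa$-elastic if all its local credal sets are.

Every non-vacuous credal set with non-empty interior in the probability simplex is $\kappa$-elastic for some $\kappa$. Indeed, some singleton $U$ has upper probability less than one, and conditioning an interior point on $U$ and on its complement gives $\sigma_1$ and $\sigma_0$. A finite list of such sets has a common $\kappa$. For a binary variable, only the precise and the vacuous models are excluded.

\subsection{Constructing events on which Sceptic cannot gain.}
The next theorem is our central result. It assumes nothing about the size of the state spaces or about the rest of the net.

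\begin{theorem}\label{theo:gap}
For every $\kappa$ there is a constant $C$ with the following property. Consider any credal net with an antichain of $n$ $\kappa$-elastic nodes, and any real numbers $1\leq S\leq n/C$ and $1\leq y\leq\sqrt n/C$. Then there is an event $A$ such that
\[
\up(A)\leq e^{-S}
\quad\text{and}\quad
\upseq(A)\geq\Bigl(1-\frac5S-\frac1{y^2}\Bigr)
\exp\Bigl(-C\frac{S^2}{n}-C\frac{yS}{\sqrt n}\Bigr).
\]
In particular, if $n\to\infty$ and $S=o(\sqrt n)$, there are events with $\up(A)\leq e^{-S}$ and $\upseq(A)\to1$.
\end{theorem}

The idea behind the proof is as follows. By~\ref{E1}, a message can be hidden in small biases of the $n$ variables, and we do this at a rate just below the capacity of the resulting channel. The message names about $t$ of the nodes, with $t$ proportional to $S$. The event $A$ states that each named variable falls in its set $U$. Since the message can be decoded without looking at the named variables, \ref{E2} makes $\up(A)$ exponentially small in $t$. But Sceptic learns almost nothing about the message until only $O(t+\sqrt n)$ variables remain. By then, only $O(t(t+\sqrt n)/n)$ named variables are left to bet on.

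Hiding information in small biases is a technique from the study of stochastic sequences~\cite{merkle2003,shen1989}. We combine it with Shannon's random codes~\cite{shannon1948} and with Wyner's soft covering~\cite{wyner1975}, in the doubly exponential form used for wiretap channels in Ref.~\cite{goldfeld2016}. However, it is not enough to show that each strategy is unlikely to gain, because a portfolio could add up the rare gains of many strategies. The main step is the construction of one function that bounds the expected capital in all orders at once.

The theorem also applies to the co-valid e-variables of Ming et al.~\cite{ming2026}: non-negative variables that each have expectation at most one given all the others. The indicators that they are at least $2$ satisfy Eq.~\eqref{eq:joint} for the graph without edges and the probability interval $[0,\frac12]$. So $e^S\ind{A}$ is a valid merging function, while for $S=o(\sqrt n)$ every portfolio in the sense of Ref.~\cite{vovk} is at most $1+o(1)$ at some point of $\{0,2\}^n$ where this function equals $e^S$.

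\subsection{A matching guarantee.}
We now show that for an important class of nets, no construction can do essentially better.

\begin{theorem}\label{theo:converse}
Consider a layered net with $n$ binary nodes. Assume that every local credal set contains a mass function that gives both outcomes probability at least $\kappa$. Then for every $S\geq0$ and every event $A$,
\[
\up(A)\leq e^{-S}\quad\Rightarrow\quad
\upseq(A)\leq\exp\Bigl(-\frac{S^2}{2n\log(1/\kappa)}\Bigr).
\]
\end{theorem}

To compare the two theorems, let
\[
\gain(S)\coloneqq\min\{-\log\upseq(A):\up(A)\leq e^{-S}\}
\]
be the logarithm of the factor that Sceptic can guarantee on any given event of upper probability at most $e^{-S}$. For a chain, $\gain(S)\geq S$.

\begin{theorem}\label{theo:law}
For every $\kappa$ there is a constant $C$ with the following property. For any layered net of $n$ binary $\kappa$-elastic nodes that has a layer of at least $\kappa n$ nodes,
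\[
\frac{S^2}{Cn}\leq\gain(S)\leq\frac{CS^2}{n}
\quad\text{whenever }\sqrt n\leq S\leq\frac nC.
\]
Along any sequence of such nets with $n\to\infty$, and for any $S_n\geq0$, we have $\gain(S_n)\to0$ if and only if $S_n/\sqrt n\to0$, and $\gain(S_n)\to\infty$ if and only if $S_n/\sqrt n\to\infty$.
\end{theorem}

\subsection{Infinite nets.}\label{sec:infinite}
Now let $G$ be countably infinite, with finitely many ancestors for each node. Any finite set of nodes that contains the parents of its members forms a credal net, which we call a finite subnet. We let $\K_G$ consist of the Borel probability measures on the compact space $\X_G$ whose marginals belong to the joint credal sets of all finite subnets. A strategy now produces a capital $Z_k$ after each number $k$ of moves. It need not observe every node.

\begin{theorem}\label{theo:infinite}
Assume that the net has an infinite antichain of $\kappa$-elastic nodes. Then for every $\epsilon>0$ there are a closed event $A$ and a probability measure $\mu$ with $\mu(A)=1$ such that
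\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item $p(A)=0$ for all $p\in\K_G$;
\item $E_\mu(Z_k)\leq1+\epsilon$ for every strategy and every $k$.
\end{enumerate}
Consequently, every strategy satisfies $\mu(\sup_kZ_k>z)\leq(1+\epsilon)/z$ for all $z>0$, and for any countable family of strategies there is an outcome in $A$ on which each of them stays bounded.
\end{theorem}

By Proposition~\ref{prop:generate}, the bound in~(ii) with $\epsilon=0$ would put $\mu$ in $\K_G$. Any $\epsilon>0$ allows it to be singular to all of $\K_G$.

For a sequence of coins, one effective event works for many local models at once.

\begin{corollary}\label{cor:random}
Consider the graph without edges on $\mathbb N$, with variables in $\{0,1\}$ and a common interval $[\lo,\hi]$ for the probability of $1$. There are a computable sequence of clopen events $A_j$ and a probability measure $\mu$ on $\bigcap_jA_j$, neither of which depends on the interval, such that
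\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item $p(A_j)\leq\hi^{\,j}$ for all $p\in\K_G$ and $j\geq1$;
\item if $\lo<\frac12<\hi$, then every strategy has $\mu$-almost surely bounded capital.
\end{enumerate}
\end{corollary}

For interval forecasts in a fixed order, randomness defined by betting agrees with randomness defined by tests, under computability and non-degeneracy conditions~\cite{cooman2023}. The corollary shows that under epistemic independence, with $\lo<\frac12<\hi<1$, the two come apart. Relative to any oracle, some sequence withstands all computable adaptive strategies, and so is random in the sense of Kolmogorov and Loveland, yet fails one fixed computable test. Liu and Meng~\cite{liu2026} recently separated Kolmogorov--Loveland from Martin-L\"of randomness for the fair coin. By Ville's theorem, that separation has to rely on the strategies being computable. Ours holds for arbitrary strategies.

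\section{Conclusions}\label{sec:conclusion}

The joint of a credal net under epistemic irrelevance is determined by sequential bets, but beyond chains it can make predictions that such bets cannot put to the test without borrowing. A large antichain of elastic nodes is enough for this, so it already happens in credal trees, hidden Markov models and naive classifiers. For wide layered binary nets with elastic nodes, we have found the worst-case loss up to constants in the exponent. We have not proved a matching guarantee for other graphs or for larger state spaces. We also do not know whether closed null events like those of Theorem~\ref{theo:infinite} can occur when antichains have bounded size and the local models come from a finite list.

\appendix
\section{Proofs of the results}\label{sec:app}

Logarithms are natural, and $\KL(p\Vert q)\coloneqq E_p(\log(p/q))$ is the relative entropy. If $\mu$ is a finite measure concentrated on $A$, then integrating $\alpha Z\geq\ind{A}$ shows that
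\begin{equation}\label{eq:witness}
\int Z\,d\mu\leq\gamma\text{ for every strategy}
\quad\Rightarrow\quad\upseq(A)\geq\mu(A)/\gamma.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:generate}]
Suppose that a strategy selects $s$ after having seen $x_O$. It arrives at this point exactly when $X_O=x_O$, and $P(s)\subseteq O\subseteq P(s)\cup N(s)$ by~\ref{S1}. If $p\in\K_G$ and $p(x_O)>0$, then Eq.~\eqref{eq:joint} and convexity give $p(X_s\vert x_O)\in\K_{s\rfloor x_{P(s)}}$. The capital is therefore a supermartingale under $p$, so $E_p(Z)\leq1$. This also gives $\up\leq\upseq$.

Conversely, let $f\in\D_{s\rfloor x_{P(s)}}$. For small $\eta>0$, the gamble $1-\eta f$ is a multiplier. Sceptic can observe $P(s)\cup N(s)$ without betting, use this multiplier only if she has seen $x_{P(s)\cup N(s)}$, and not bet again. Then $Z=1-\eta\ind{\{x_{P(s)\cup N(s)}\}}f$. So if $E_p(Z)\leq1$ for all strategies, then $E_p$ is non-negative on all generators of $\D_G$.
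\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chains}]
For a chain, number the nodes $1,\dots,n$ in their order and fix $\eta>0$. Let $V_n\coloneqq\ind{A}+\eta$, and let $V_{k-1}(x_1,\dots,x_{k-1})$ be the maximum expectation of $V_k(x_1,\dots,x_{k-1},\cdot)$ over the corresponding local credal set of node $k$. The product of the maximisers satisfies Eq.~\eqref{eq:joint}, so $V_0\leq\up(A)+\eta$. The ratios $V_k/V_{k-1}$ are multipliers, and they yield $V_0Z\geq\ind{A}$. Now let $\eta\to0$.

Otherwise, choose incomparable nodes $s$ and $s'$, and give all other nodes a single state. Take a projective plane of prime order $m$, and let both $\X_s$ and $\X_{s'}$ consist of all its points and lines. Fix $0<\eta<1$. For any point or line $z$, let $p_z$ put mass $\eta$ on $z$ and spread the rest uniformly over the $m+1$ objects incident with $z$. Let the credal set of $s$ be the convex hull of the $p_l$ for lines $l$, and that of $s'$ the convex hull of the $p_z$ for points $z$. Let $A$ be the event that $X_s$ is a point and $X_{s'}$ is a line through it.

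For $p\in\K_G$, each section $p(\cdot,x_{s'})$ is a non-negative combination of the $p_l$, and evaluating it at $l$ shows that the coefficients are $p(l,x_{s'})/\eta$. Similarly, $p(l,\cdot)=\sum_zp(l,z)p_z/\eta$, with $z$ ranging over the points. So $p$ is a convex combination of products $p_l\otimes p_z$. Any line other than $l$ meets $l$ in one point, so each product gives $A$ probability at most $2/(m+1)$. Hence $\up(A)\leq2/(m+1)$.

Let $\mu$ be uniform on $A$. Its marginal for $X_s$ is at most $1/(1-\eta)$ times the average of the $p_l$, and its conditional for $X_{s'}$ given a point $z$ is at most $p_z/(1-\eta)$. So $E_\mu(Z)\leq(1-\eta)^{-2}$ for strategies that observe $s$ before $s'$, and by symmetry for the others. By Eq.~\eqref{eq:witness}, $\upseq(A)\geq(1-\eta)^2$. Take $m$ large and $\eta$ small.
\end{proof}

The proof of Theorem~\ref{theo:gap} rests on a coding lemma that does not mention the net. Fix $0<\delta\leq\frac14$, a non-empty set $\Lambda\subseteq[2\delta,1-2\delta]$ of at most $1/\delta$ \emph{types}, and a set $W$ of $n$ elements. Let $\pi_q(1)\coloneqq q$ and $\pi_q(0)\coloneqq1-q$. For $\bq\in\Lambda^W$, let $\pi_\bq$ be the corresponding product mass function on $\{0,1\}^W$.

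A \emph{record} $h$ is a list of triples $(s,q,b)\in W\times\Lambda\times\{0,1\}$ in which no $s$ occurs twice. Its length is $|h|$, and $\square$ is the empty record. A record of length $n$ is \emph{complete}, and determines a pair $(\bq,\bb)\in\Lambda^W\times\{0,1\}^W$. We call a function $\Phi\geq0$ on records \emph{admissible} if for every $h$, every $s$ not in $h$ and every $q\in\Lambda$, there is an $r\in[q-\delta,q+\delta]$ such that
\begin{equation}\label{eq:admissible}
\pi_q(b)\,\Phi(h,(s,q,b))\leq\pi_r(b)\,\Phi(h)\quad\text{for }b=0,1.
\end{equation}
Non-negative constants are admissible. So are non-negative linear combinations of admissible functions: take a weighted average of their values of $r$.

\begin{lemma}\label{lem:code}
There is a constant $c$, depending only on $\delta$, with the following property. Let $1\leq t\leq n/c$ and $1\leq y\leq\sqrt n/c$, and let $\nu$ be a mass function on $\Lambda^W$. Then there are finitely many pairwise disjoint sets $B_a\subseteq\Lambda^W\times\{0,1\}^W$, corresponding sets $T_a\subseteq W$, a function $F\geq0$ on $\Lambda^W\times\{0,1\}^W$ and an admissible $\Phi$ such that
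\begin{enumerate}[label=\upshape L\arabic*.,ref=\upshape L\arabic*,leftmargin=*]
\item\label{L1} $|T_a|\geq t/2$, and membership of $B_a$ does not depend on the bits $b_s$ with $s\in T_a$;
\item\label{L2} $F$ vanishes outside $A\coloneqq\bigcup_a\{(\bq,\bb)\in B_a:b_s=1\text{ for all }s\in T_a\}$;
\item\label{L3} $m(\bq)\coloneqq\sum_\bb\pi_\bq(\bb)F(\bq,\bb)\leq1$ for all $\bq$, and $E_\nu(m)\geq1-10/t-1/y^2$;
\item\label{L4} $\Phi\geq F$ on complete records, and $\Phi(\square)\leq\exp(ct^2/n+cyt/\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: parameters.} Let $I\coloneqq\delta^2/2$, $\rho\coloneqq t/n$, $\lambda\coloneqq\rho/(\delta I)$ and
\begin{align*}
\tau&\coloneqq nI-4t-y\sqrt n, &
J&\coloneqq\lceil e^{\tau-3t}\rceil,\\
\theta&\coloneqq\tau-3t-2t\log(1/\delta)-5\log n-1, &
\gamma&\coloneqq\exp\bigl(\lambda(nI-\theta)+\lambda t+n\lambda^2/8\bigr).
\end{align*}
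The number $nI-\theta$ is positive and at most $t+y\sqrt n$ times a constant that depends only on $\delta$. Also, $n\geq c$. By taking $c$ large, we can therefore ensure that
\begin{equation}\label{eq:parameters}
\begin{gathered}
\theta>0,\qquad\rho+\lambda/4\leq\delta/2,\qquad(4n/\delta)^ne^{-n^2}<1/2,\\
\gamma e^{2/n}\leq\exp(ct^2/n+cyt/\sqrt n).
\end{gathered}
\end{equation}

\emph{Step 2: codewords.} For any map $v\colon W\times\Lambda\to(0,1)$, let
\[
L_v(h)\coloneqq\prod_{(s,q,b)\in h}\frac{\pi_{v(s,q)}(b)}{\pi_q(b)}.
\]
This function is admissible if $|v(s,q)-q|\leq\delta$ for all $s$ and $q$.

Pinsker's inequality gives $\KL(\pi_{q\pm\delta/2}\Vert\pi_q)\geq I$. By continuity, there are $q^-\in[q-\delta/2,q)$ and $q^+\in(q,q+\delta/2]$ with $\KL(\pi_{q^\pm}\Vert\pi_q)=I$. A \emph{key} is a map $u$ with $u(s,q)\in\{q^-,q^+\}$, and its \emph{score} is $\ell_u\coloneqq\log L_u$. Each factor of $L_u$ lies in $[\frac34,\frac54]$, so each triple contributes an amount $\ell_u(s,q,b)\in[-\frac12,\frac12]$ to the score.

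A \emph{codeword} is a key $u$ together with a set $T\subseteq W$. Writing $|T\setminus h|$ for the number of elements of $T$ that do not occur in $h$, we let
\[
R_{u,T}(h)\coloneqq\delta^{-|T\setminus h|}
\prod_{\substack{(s,q,b)\in h\\ s\notin T}}\frac{\pi_{u(s,q)}(b)}{\pi_q(b)}
\prod_{\substack{(s,q,b)\in h\\ s\in T}}\frac bq.
\]
This function is admissible. For $s\notin T$, take $r=u(s,q)$. For $s\in T$, the left-hand side of Eq.~\eqref{eq:admissible} is $b\delta R_{u,T}(h)$, so $r=q$ will do. Since $u(s,q)\geq\delta$, we also have
\begin{equation}\label{eq:Rbound}
R_{u,T}\leq\delta^{-|T|}L_u.
\end{equation}
On complete records, $\pi_\bq(\bb)R_{u,T}(\bq,\bb)$ is a mass function in $\bb$. It sets the bits in $T$ to $1$, and draws the others independently according to $\pi_{u(s,q_s)}$.

In a \emph{random codeword}, each $u(s,q)$ has mean $q$, each $s$ belongs to $T$ with probability $\rho$, and all these choices are independent. Then $E_u(L_u(h))=1$ for every record $h$.

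\emph{Step 3: a high score pays for the unseen part of $T$.} Fix a key $u$ and let $v\coloneqq(1-\rho)u+\rho$. Averaging over $T$ gives
\begin{equation}\label{eq:averageT}
E_T(R_{u,T}(h))=L_v(h)(1-\rho+\rho/\delta)^{n-|h|}\leq L_v(h)e^{\lambda I(n-|h|)}.
\end{equation}
Define $\tilde u$ by letting $\pi_{\tilde u(s,q)}(b)$ be proportional to $\pi_{v(s,q)}(b)e^{\lambda\ell_u(s,q,b)}$. This changes the log-odds of $v(s,q)$ by at most $\lambda$, and hence its value by at most $\lambda/4$. So $|\tilde u(s,q)-q|\leq\delta/2+\rho+\lambda/4\leq\delta$, and $L_{\tilde u}$ is admissible.

Under $\pi_{u(s,q)}$ the mean of $\ell_u(s,q,\cdot)$ is $I$, so under $\pi_{v(s,q)}$ it is at most $I+\rho$. Hoeffding's lemma~\cite{hoeffding1963} states that $\log E(e^{\lambda Y})\leq\lambda E(Y)+\lambda^2/8$ if $Y$ lies in an interval of length one. Each normalising constant in the definition of $\tilde u$ is therefore at most $\exp(\lambda I+\lambda\rho+\lambda^2/8)$, and
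\[
L_{\tilde u}(h)\geq L_v(h)\exp\bigl(\lambda\ell_u(h)-\lambda I|h|-\lambda t-n\lambda^2/8\bigr).
\]
Together with Eq.~\eqref{eq:averageT}, this shows that
\begin{equation}\label{eq:pay}
\ell_u(h)\geq\theta\quad\Rightarrow\quad E_T(R_{u,T}(h))\leq\gamma L_{\tilde u}(h).
\end{equation}

\emph{Step 4: decoding.} Draw $J$ independent random codewords $(u_a,T_a)$, and write $\ell_a$ and $R_a$ for their functions. Call $a$ \emph{regular} if $t/2\leq|T_a|\leq2t$. By Chebyshev's inequality, this fails with probability at most $4/t$. For regular $a$, let $B_a$ be the set of all $(\bq,\bb)$ such that, for every $\bb'$ that agrees with $\bb$ outside $T_a$,
\[
\ell_a(\bq,\bb')\geq\tau\quad\text{and}\quad\ell_{a'}(\bq,\bb')<\tau\text{ for all }a'\neq a.
\]
These sets are pairwise disjoint and satisfy~\ref{L1}. The function
\[
F\coloneqq\frac1J\sum_{a\text{ regular}}\ind{B_a}R_a
\]
satisfies~\ref{L2} and the first half of~\ref{L3}.

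Fix $\bq$ and a regular codeword $a$, and draw $\bb$ from $\pi_\bq R_a$. The score $\ell_a(\bq,\bb)$ has mean at least $(n-|T_a|)I-|T_a|/2\geq nI-2t$ and variance at most $n/4$. It is therefore at least $\tau+2t$, except with probability at most $1/(4y^2)$. The other keys are independent of $\bb$. By Markov's inequality, the probability that one of them scores $\tau-2t$ or more is at most $(J-1)e^{2t-\tau}\leq e^{-t}\leq1/t$. Changing the bits in $T_a$ changes any score by at most $2t$, so outside these two exceptional events $(\bq,\bb)\in B_a$.

The expectation of $1-m(\bq)$ over the codewords is thus at most $5/t+1/(4y^2)$, for every $\bq$. By Markov's inequality, the second half of~\ref{L3} holds with probability at least $\frac12$.

\emph{Step 5: covering.} We say that a key $u$ has \emph{crossed by} $h$ if its score is at least $\theta$ on some initial segment of $h$, possibly $h$ itself. It \emph{crosses at} $h$ if $h$ is the shortest such segment. Since $\theta>0$, no key has crossed by $\square$, and $\ell_u(h)\leq\theta+1$ if $u$ crosses at $h$.

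Let $Y_a(h)\coloneqq R_a(h)$ if $a$ is regular and $u_a$ crosses at $h$, and $Y_a(h)\coloneqq0$ otherwise. For fixed $h$, these variables are independent and identically distributed. By Eq.~\eqref{eq:Rbound}, they are at most $M\coloneqq\delta^{-2t}e^{\theta+1}\leq J/n^5$. By Eq.~\eqref{eq:pay}, their mean is at most
\[
\omega(h)\coloneqq\gamma E_u\bigl(L_{\tilde u}(h)\ind{\{u\text{ crosses at }h\}}\bigr).
\]
For $0<\xi\leq1$, convexity and $e^\xi-1\leq\xi(1+\xi)$ give
\[
E\bigl(e^{\xi Y_a(h)/M}\bigr)\leq\exp\bigl(\xi(1+\xi)\omega(h)/M\bigr).
\]
Taking $\xi=1/n$ and applying Markov's inequality to the product over $a$, we see that
\begin{equation}\label{eq:cover}
\frac1J\sum_aY_a(h)\leq\Bigl(1+\frac1n\Bigr)\omega(h)+\frac1{n^2}
\end{equation}
fails with probability at most $\exp(-J/(Mn^3))\leq e^{-n^2}$. There are at most $\sum_{k=0}^n(2n/\delta)^k\leq(4n/\delta)^n$ records. By Eq.~\eqref{eq:parameters}, the probability that Eq.~\eqref{eq:cover} holds for all of them exceeds $\frac12$. We can therefore fix codewords for which both this and~\ref{L3} are true.

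\emph{Step 6: the function $\Phi$.} For every record $h$, define a function $\Psi_h$ on records by
\[
\Psi_h\coloneqq\frac1J\sum_{\substack{a\text{ regular}\\ u_a\text{ has crossed by }h}}R_a
+\Bigl(1+\frac1n\Bigr)\gamma E_u\bigl(L_{\tilde u}\ind{\{u\text{ has not crossed by }h\}}\bigr)
+\frac{n-|h|}{n^2}.
\]
It is a non-negative combination of admissible functions, and hence admissible. Let $\Phi(h)\coloneqq\Psi_h(h)$. If $h'$ extends $h$ by one triple, then by Eq.~\eqref{eq:cover},
\[
\Phi(h')-\Psi_h(h')=\frac1J\sum_aY_a(h')-\Bigl(1+\frac1n\Bigr)\omega(h')-\frac1{n^2}\leq0.
\]
So $\Phi$ inherits Eq.~\eqref{eq:admissible} at $h$ from $\Psi_h$, and is admissible.

If a complete record $h$ determines an element of $B_a$, then $\ell_a(h)\geq\tau\geq\theta$, so $u_a$ has crossed by $h$. Hence $\Phi\geq F$ on complete records. Finally, $\Phi(\square)=(1+1/n)\gamma+1/n\leq\gamma e^{2/n}$, and \ref{L4} follows from Eq.~\eqref{eq:parameters}.
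\end{proof}

We now transfer this lemma to a net with an antichain $W$ of $\kappa$-elastic nodes. Let $\delta\coloneqq\kappa/5$, and let $\Lambda$ consist of the multiples of $\delta$ in $[2\delta,1-2\delta]$. For each $s\in W$ and $x_{P(s)}$, fix $U$, $\sigma_0$ and $\sigma_1$ as in Section~\ref{sec:elastic}. The middle fifth of the interval in~\ref{E1} contains some $q\in\Lambda$, and then
\begin{equation}\label{eq:segment}
r\sigma_1+(1-r)\sigma_0\in\K_{s\rfloor x_{P(s)}}\quad\text{whenever }|r-q|\leq\delta.
\end{equation}
In this way, an outcome $x_G$ gives each $s\in W$ a type $q_s$, determined by $x_{P(s)}$, and a bit $b_s\coloneqq\ind{U}(x_s)$. Let $p_0$ be a Bayesian net that uses $q\sigma_1+(1-q)\sigma_0$ at the nodes of $W$, and arbitrary elements of the local credal sets elsewhere.

\begin{lemma}\label{lem:transfer}
Let $W_1,\dots,W_j$ be disjoint subsets of $W$. Apply Lemma~\ref{lem:code} to each $W_i$, with permitted parameters $t_i$ and $y_i$, and with the distribution of its types under $p_0$ as $\nu$. Regard the resulting $A_i$ and $F_i$ as an event and a gamble on $\X_G$. Then
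\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item $\up(A_i)\leq(1-\kappa)^{t_i/2}$;
\item $1-\sum_i(10/t_i+1/y_i^2)\leq E_{p_0}(F_1\cdots F_j)\leq1$;
\item $E_{p_0}(ZF_1\cdots F_j)\leq\Phi_1(\square)\cdots\Phi_j(\square)$ for every strategy.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the set of all ancestors of nodes in $W$. Since $W$ is an antichain, $H$ is disjoint from $W$, and no node of $H\cup W$ descends from a node of $W$. All types are functions of $X_H$, and $b_s$ is a function of $X_H$ and $X_s$.

(i) Let $p\in\K_G$, $s\in T_a$ and $T'\subseteq T_a\setminus\{s\}$. By~\ref{L1}, the event that $B_a$ occurs and all bits in $T'$ are $1$ depends only on $X_{P(s)\cup N(s)}$. By Eq.~\eqref{eq:joint} and~\ref{E2}, requiring $b_s=1$ as well multiplies its probability by at most $1-\kappa$. Adding the nodes of $T_a$ one at a time, we find that $p(A_i)\leq(1-\kappa)^{t_i/2}\sum_ap(B_a)$. The sum is at most one because the $B_a$ are disjoint.

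(ii) Under $p_0$ and conditional on $X_H$, the bits have the mass function $\pi_\bq$. So the expectation in question is that of $m_1\cdots m_j$. By~\ref{L3}, this product lies between $1-\sum_i(1-m_i)$ and $1$, and the bounds follow.

(iii) At any stage of the strategy, let $h_i$ be the record of the nodes of $W_i$ observed so far. We claim that the capital times $\prod_i\Phi_i(h_i)$ is a supermartingale under $p_0$. Let $s$ be the next node and $g$ its multiplier. Given the past, $X_s$ follows its local mass function in $p_0$. If $s$ is in none of the $W_i$, the records do not change and \ref{S2} applies. If $s\in W_i$, its type $q$ is already known. By Eqs.~\eqref{eq:admissible} and~\eqref{eq:segment} and~\ref{S2},
\[
\sum_b\pi_q(b)\Phi_i(h_i,(s,q,b))E_{\sigma_b}(g)
\leq\Phi_i(h_i)\sum_b\pi_r(b)E_{\sigma_b}(g)\leq\Phi_i(h_i).
\]
This proves the claim. At the end all records are complete, and \ref{L4} gives the result.
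\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:gap}]
Use Lemma~\ref{lem:transfer} with the single set $W_1=W$ and $t=2S/\kappa$, which is permitted if $C$ is large enough. Then $\up(A)\leq e^{-\kappa t/2}=e^{-S}$. The measure $Fp_0$ is concentrated on $A$ and has mass at least $1-5/S-1/y^2$. The bound on $\upseq(A)$ now follows from Eq.~\eqref{eq:witness}, Lemma~\ref{lem:transfer}(iii) and~\ref{L4}. For the last statement, we may increase $S$ so that $S\geq n^{1/4}$, and then take $y=(\sqrt n/S)^{1/2}$.
\end{proof}

For Theorem~\ref{theo:converse} we need an auxiliary factorisation, which plays the part that Han's inequality~\cite{han1978} plays for precise models. Its proof repairs one coordinate at a time, as in monotonicity testing~\cite{goldreich2000}. Each factor is a simple instance of the numeraire e-variable of Ref.~\cite{larsson2025}.

\begin{lemma}\label{lem:factor}
Consider a net without edges on a set $V$ of binary nodes, each of whose credal sets contains a positive mass function. Any positive mass function $p$ on $\X_V$ can be written as $p=p^*\prod_{s\in V}g_s$, where $p^*\in\K_V$, and where $g_s(\cdot,x_{V\setminus\{s\}})$ is a positive multiplier for $s$, for each $x_{V\setminus\{s\}}$.
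\end{lemma}

\begin{proof}
Let $[\lo,\hi]$ be the interval for the probability that $X_s=1$. For $z_0,z_1\geq0$ with sum $z$, define the medians
\[
z_1'\coloneqq\med(\lo z,z_1,\hi z),\qquad z_0'\coloneqq\med((1-\hi)z,z_0,(1-\lo)z).
\]
The map $(z_0,z_1)\mapsto(z_0',z_1')$ preserves the sum and strict positivity. It is also positively homogeneous, and non-decreasing in both arguments. To \emph{repair} a mass function at $s$, apply this map to its two values for each $x_{V\setminus\{s\}}$. The result satisfies Eq.~\eqref{eq:joint} at $s$.

At another node $s'$, Eq.~\eqref{eq:joint} amounts to two pointwise inequalities of the form $\alpha p(x_{s'},\cdot)\leq\beta p(1-x_{s'},\cdot)$, with $\alpha,\beta\geq0$. By monotonicity and homogeneity, a repair at $s$ preserves them. Repairing each node once therefore leads from $p$ to some $p^*\in\K_V$.

Let $g_s$ be the ratio of the mass functions before and after the repair at $s$. The affine function $r\mapsto rz_1/z_1'+(1-r)z_0/z_0'$ equals $1$ at $r=z_1'/z$. If $z_1>\hi z$, this point is $\hi$ and the function increases. If $z_1<\lo z$, this point is $\lo$ and the function decreases. Otherwise the function is constant. In all cases it is at most $1$ on $[\lo,\hi]$, as required.
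\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:converse}]
We may assume that $A$ is non-empty. Let $c\coloneqq\log(1/\kappa)$, and let $p$ be a positive mass function on $\X_G$.

Assume first that there are no edges, and let $d\coloneqq\min_{q\in\K_G}\KL(p\Vert q)$. Choose in each local credal set a reference mass function that is at least $\kappa$ everywhere. Their product belongs to $\K_G$, so $d\leq cn$. For a set $V$ of $k\geq1$ nodes, apply Lemma~\ref{lem:factor} to the marginal $p_V$, which gives $p_V^*$ and factors $g_{V,s}$. The product of $p_V^*$ and the reference mass functions outside $V$ also belongs to $\K_G$. By the chain rule for relative entropy, $d\leq\KL(p_V\Vert p_V^*)+c(n-k)$. Hence
\[
\sum_{s\in V}E_p(\log g_{V,s})=\KL(p_V\Vert p_V^*)\geq(d-c(n-k))^+.
\]
With each ordering of the nodes we associate a strategy. It observes them in that order, and uses the multiplier $g_{V,s}$ at node $s$, where $V$ consists of $s$ and the nodes before it. Let $Z$ be the average of these strategies. In a uniformly random ordering, given the set $V$ of the first $k$ nodes, the $k$-th node is uniform in $V$. By the concavity of the logarithm,
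\begin{equation}\label{eq:loggain}
E_p(\log Z)\geq\sum_{k=1}^n\frac{(d-c(n-k))^+}{k}
\geq\frac1n\int_0^n(d-cx)^+\,dx=\frac{d^2}{2cn}.
\end{equation}

For a layered net, apply this to the conditional mass function of each layer $G_i$, given each value $x$ of the earlier layers. We obtain a minimum $d_i(x)$, a minimiser $q_{i,x}$ and a portfolio $Z_{i,x}$. For $s\in G_i$, the set $P(s)\cup N(s)$ consists of the other nodes of $G_1\cup\dots\cup G_i$. The product $q$ of the minimisers therefore satisfies Eq.~\eqref{eq:joint}, and $\KL(p\Vert q)=\sum_iE_p(d_i)$. The product $Z$ of the $Z_{i,x}$ along the outcome is a portfolio: draw a strategy from each $Z_{i,x}$ independently, and play them layer by layer. Eq.~\eqref{eq:loggain} and the inequalities of Jensen and Cauchy--Schwarz give
\[
\log E_p(Z)\geq\sum_i\frac{E_p(d_i)^2}{2c|G_i|}\geq\frac{\KL(p\Vert q)^2}{2cn}.
\]
Since $q(A)\leq e^{-S}$, the data processing inequality yields $\KL(p\Vert q)\geq p(A)S-H_2(p(A))$, where $H_2$ is the binary entropy.

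All multipliers are at most $1/\kappa$, so the portfolios form a compact convex set and $\max_ZE_p(Z)$ is continuous in $p$. Passing to the limit, we find that this maximum is at least $\exp(S^2/(2cn))$ for every $p$ concentrated on $A$. By the minimax theorem, there is a single portfolio that is at least $\exp(S^2/(2cn))$ everywhere on $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:law}]
By~\ref{E1}, each local credal set contains a mass function that is at least $\kappa/2$ everywhere. So Theorem~\ref{theo:converse} gives the lower bound, for all $S\geq0$. If $\sqrt n\leq S\leq n/C$, then $S\geq\sqrt n\geq C$. For large $C$, we can therefore apply Theorem~\ref{theo:gap} to the largest layer with $y=2$, and $1-5/S-1/y^2\geq\frac12$. Since $1\leq S/\sqrt n\leq S^2/n$, the upper bound follows. The statements about limits follow from these two bounds, the last part of Theorem~\ref{theo:gap}, and the fact that $\gain$ is non-decreasing.
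\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:infinite}]
Define types, bits and $p_0$ as before. The Bayesian nets on the finite subnets are consistent, so $p_0$ is a probability measure on $\X_G$. Choose disjoint finite subsets $W_1,W_2,\dots$ of the antichain, of sizes $n_i$, and let $t_i\coloneqq n_i^{1/4}$ and $y_i\coloneqq n_i^{1/8}$. Fix $0<\eta<1$ with $(1+\eta)/(1-\eta)\leq1+\epsilon$. If the $n_i$ are large enough, Lemma~\ref{lem:code} applies to each $W_i$, with
\[
\sum_i(10/t_i+1/y_i^2)\leq\eta\quad\text{and}\quad\prod_i\max\{1,\Phi_i(\square)\}\leq1+\eta.
\]
The events $A_i$ are clopen. Their intersection $A$ is closed, and satisfies~(i) by Lemma~\ref{lem:transfer}(i).

Let $\mu_j\coloneqq F_1\cdots F_jp_0$. This measure is concentrated on $A_1\cap\dots\cap A_j$, and its mass lies in $[1-\eta,1]$. The first $k$ moves of a given strategy can involve only finitely many nodes. These lie in a finite subnet together with $W_1,\dots,W_j$. If we let the strategy observe the rest of that subnet without betting, Lemma~\ref{lem:transfer}(iii) gives $\int Z_k\,d\mu_j\leq1+\eta$.

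By compactness, a subsequence of the $\mu_j$ converges weakly. The limit has mass at least $1-\eta$ and is concentrated on $A$. It satisfies the same bounds, because each $Z_k$ is continuous. Normalising it gives a measure $\mu$ that satisfies~(ii). The maximal inequality follows by applying~(ii) to the strategy that stops betting once its capital exceeds $z$. So each strategy is bounded $\mu$-almost surely, which implies the last statement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
For $j\geq1$, let $\Lambda=\{\frac12\}$ and $\delta_j\coloneqq1/(4j)$. For large $n$, Lemma~\ref{lem:code} with $t=n^{1/4}$ and $y=n^{1/8}$ gives objects that satisfy \ref{L1}--\ref{L4} with the numerical bounds replaced by $|T_a|\geq j$, $1-2^{-j-1}\leq m\leq1$ and $\Phi(\square)\leq1+2^{-j}$.

Such objects can be found effectively. For each $n$ there are finitely many choices of disjoint non-empty sets $B_a$ and sets $T_a$. For each choice, the existence of $F$ and $\Phi$ is a rational linear feasibility problem. Indeed, if $z_b$ denotes the left-hand side of Eq.~\eqref{eq:admissible}, then a suitable $r$ exists exactly when $z_0,z_1\leq(\frac12+\delta_j)\Phi(h)$ and $z_0+z_1\leq\Phi(h)$. We search until we succeed, and place the results on consecutive blocks $W_j$ of $\mathbb N$.

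Take $U=\{1\}$, and let $p_0$ be the fair coin measure. The proof of Lemma~\ref{lem:transfer}(i), with $\hi$ in place of $1-\kappa$, gives~(i). Construct $\mu$ as in the previous proof. If $\lo<\frac12<\hi$, there is a $j_0$ such that Eq.~\eqref{eq:segment} holds with $\delta_j$ for all $j>j_0$. The proof of Lemma~\ref{lem:transfer}(iii) applies to those blocks, and $F_1\cdots F_{j_0}$ is bounded. So $E_\mu(Z_k)$ is bounded uniformly over all strategies and all $k$, and the stopping argument of the previous proof gives~(ii).
\end{proof}

\end{document}
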